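\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bx{{\boldsymbol x}}
\def\bb{{\boldsymbol b}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\cM{\mathcal{M}}
\def\ve{\varepsilon}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Explicit Thresholds for the Proximal Operator of the Piece-wise Exponential Function and Its Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a fully explicit expression for the proximal operator of the piece-wise exponential (PiE) function $1-e^{-|x|/\sigma}$. Liu, Zhou and Lin [arXiv:2306.13425] described this operator in two regimes. In the discontinuous one, their threshold is defined by a transcendental equation. We give a single series for the threshold that is valid in both regimes, as well as an integral formula. Both hold for every mixture of PiE functions, that is, for every Bernstein penalty, including the log-sum, transformed $\ell_1$ and $\ell_p$ penalties. We then prove that no finite formula built from algebraic functions, exponentials, antiderivatives and the Lambert W function can replace them. The PiE threshold requires a generalized Lambert function with exactly three parameters, and no number of parameters suffices for the log-sum threshold. Finally, for use in compressed sensing, we show that four elementary steps give the PiE threshold with relative error below $5\times10^{-20}$ for all parameter values.
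\end{abstract}

\section{Introduction}

Proximal operators go back to Moreau \cite{Moreau}, and the algorithms built on them to Martinet \cite{Martinet} and Rockafellar \cite{Rockafellar}. These algorithms are now routinely used for nonconvex problems. Each iteration calls the proximal operator of a penalty, so one wants to know this operator as explicitly as possible.

In sparse optimization the penalty is usually a concave surrogate of the $\ell_0$-norm. Examples are the $\ell_p$ penalty with $0<p<1$, the log-sum penalty (Log) and the transformed $\ell_1$ penalty (TL1). Their proximal operators are described by two objects: a \emph{threshold}, below which the input is sent to zero, and a \emph{nonzero branch}, which gives the output above it. Our starting point is the piece-wise exponential (PiE) penalty
\[
f_\sigma(x)=1-e^{-|x|/\sigma},\qquad \sigma>0.
\]

Malek-Mohammadi et al. \cite{Malek} wrote the nonzero branch for PiE with the Lambert W function. Liu, Zhou and Lin \cite{LZL} corrected their expression and separated a continuous regime from a discontinuous one. In the latter they compute the threshold by bisection, and they remark, without proof, that it has no closed form. The threshold of Log is likewise defined implicitly in \cite{Prater} and is still found numerically in recent work \cite{Morita}. That of TL1 is algebraic \cite{ZhangXin}.

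Three more results are close to ours. Zhang \cite{Zhang} proposed Bernstein functions as a common framework for these penalties. Gagneux, Massias and Soubies \cite[Proposition IV.1]{Gagneux} proved that a threshold exists for a larger class, without a formula for it. Shen and Yu \cite[Theorem 3.3]{ShenYu} obtained a Lagrange series for the nonzero branch of the $\ell_p$ penalty, whose threshold is elementary by homogeneity. To our knowledge, no explicit formula was available for the threshold of PiE, of Log, or of a general Bernstein penalty in the discontinuous regime.

This paper improves the main result of \cite{LZL} in three ways.
\begin{itemize}
\item For every Bernstein penalty and all parameters, we express both the threshold and the nonzero branch by convergent series, with no equation left to solve (Theorem \ref{Main}). Corollary \ref{PiESeries} is the PiE case, and Theorem \ref{Integral} gives integral formulas.
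\item We prove the remark of \cite{LZL} on closed forms in a sharp version. We also decide which finite combinations of $\ell_1$, TL1, Log and PiE have a closed-form threshold (Theorem \ref{NoClosed}).
\item We replace bisection by a recursion whose relative error after $k$ steps is at most $6\cdot18^{-2^k}$, uniformly in all parameters (Theorem \ref{Fast}).
\end{itemize}

Section \ref{SecProx} contains the series, followed by the integrals and the study of closed forms. Section \ref{SecCS} treats the recursion and its use in the iterative shrinkage and thresholding algorithm (ISTA). Section \ref{SecEnd} concludes.

\section{Proximal operator of PiE and its mixtures}\label{SecProx}

Let $\mu,\lambda>0$, let $f:[0,\infty)\to\bR$, and put $\varphi:=\mu\lambda f$. We call $f$ a \emph{Bernstein penalty} if
\begin{equation}\label{LK}
\varphi(x)=\beta x+\int_{(0,\infty)}(1-e^{-ax})\,\nu(da),\qquad x\ge0,
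\end{equation}
where $\beta\ge0$ and $\nu$ is a nonzero positive measure with $\int\min\{1,a\}\,\nu(da)<\infty$. These are the nonlinear Bernstein functions that vanish at $0$ \cite{SSV}. PiE corresponds to a point mass at $1/\sigma$. The functions $\ln(1+x)$, $x/(1+x)$ and $x^p$ correspond to densities proportional to $e^{-a}/a$, $e^{-a}$ and $a^{-1-p}$. We write
\[
\kappa:=-\varphi''(0_+)=\int a^2\,\nu(da)\in(0,\infty],
\]
so that $\kappa=\mu\lambda/\sigma^2$ for PiE. By symmetry, the proximal operator is
\[
\arg\min_{x\in\bR}\Big\{\lambda f(|x|)+\frac{(x-x_0)^2}{2\mu}\Big\}=\sign(x_0)\,\cT(|x_0|),
\qquad
\cT(y):=\arg\min_{x\ge0}\Big\{\varphi(x)+\frac{(x-y)^2}{2}\Big\}.
\]

We recall what \cite{LZL} proves for PiE. There is a threshold $\bar\tau$ such that $\cT(y)=\{0\}$ for $y<\bar\tau$, and for $y>\bar\tau$ the only element of $\cT(y)$ is
\begin{equation}\label{Wbranch}
y+\sigma W_0(-\kappa e^{-y/\sigma}).
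\end{equation}
Here $W_0$ is the principal branch of the Lambert W function. If $\kappa\le1$, then $\bar\tau=\sigma\kappa$. If $\kappa>1$, then $\bar\tau=\sigma(u+\kappa e^{-u})$, where $u$ is the positive root of
\begin{equation}\label{OldEq}
\tfrac12u^2=\kappa\big(1-(1+u)e^{-u}\big).
\end{equation}
In this case the explicit information in \cite{LZL} is the enclosure
\begin{equation}\label{OldBounds}
1+\ln\kappa\le\bar\tau/\sigma\le\min\{\kappa,\sqrt{2\kappa}\}.
\end{equation}

\subsection{Expressions of the proximal operator}

For $x>0$ define
\[
H(x):=\frac x2+\frac{\varphi(x)}x,\qquad B(x):=\varphi(x)-x\varphi'(x),\qquad D(x):=2H'(x)=1-\frac{2B(x)}{x^2},
\]
and set $H(0):=\varphi'(0):=\varphi'(0_+)\in(0,\infty]$ and $B(0):=0$. The function $H$ is the one used for PiE in \cite{LZL}. We need three lemmas. The first is essentially known \cite{LZL,Gagneux}, and we include its short proof.

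\begin{lemma}\label{Structure}
The function $H$ has a unique minimizer $x^*$ on $[0,\infty)$, and $x^*>0$ if and only if $\kappa>1$. Put $\bar\tau:=H(x^*)$. The map $x\mapsto x+\varphi'(x)$ is an increasing bijection from $[x^*,\infty)$ to $[\bar\tau,\infty)$. If $x_1(y)$ denotes its inverse, then
\begin{equation}\label{Rule}
\cT(y)=\begin{cases}\{0\},&0\le y<\bar\tau,\\ \{0,x_1(y)\},&y=\bar\tau,\\ \{x_1(y)\},&y>\bar\tau.\end{cases}
\end{equation}
\end{lemma}
\begin{pf}
By \eqref{LK}, $\varphi(x)/x=\beta+\int\!\int_0^ae^{-rx}\,dr\,\nu(da)$. Hence $H''>0$ and $H'(0_+)=(1-\kappa)/2$. As $H(x)\to\infty$ for $x\to\infty$, the first claim follows. Next, $x+\varphi'(x)=H(x)+xH'(x)$. This function equals $\bar\tau$ at $x^*$, tends to infinity, and has derivative $2H'+xH''>0$ on $(x^*,\infty)$.

The objective defining $\cT(y)$, minus its value at $0$, equals $x(H(x)-y)$ for $x>0$. This gives \eqref{Rule} for $y\le\bar\tau$. If $y>\bar\tau$, the minimum of this difference is negative and is attained. Every minimizer $x$ is then positive and satisfies $H(x)<y=H(x)+xH'(x)$. Thus $x>x^*$, and so $x=x_1(y)$.
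\end{pf}

The next lemma is the key observation. It says that $B$ is again a Bernstein function, but of the variable $x^2/2$.

\begin{lemma}\label{Square}
There is a positive function $\rho$ on $(0,\infty)$ with $\int_0^\infty\min\{1,t\}\rho(t)\,dt<\infty$ such that
\begin{equation}\label{Brep}
B(x)=\int\big(1-(1+ax)e^{-ax}\big)\nu(da)=\int_0^\infty\big(1-e^{-tx^2/2}\big)\rho(t)\,dt,\qquad x\ge0.
\end{equation}
\end{lemma}
\begin{pf}
The first equality follows from \eqref{LK}. For the second, start from the classical Laplace transform
\[
e^{-ar}=\frac a{\sqrt{2\pi}}\int_0^\infty t^{-3/2}e^{-a^2/(2t)}e^{-tr^2/2}\,dt,\qquad a,r>0.
\]
Multiply by $a^2r$, integrate over $r\in(0,x)$, and then integrate against $\nu$. Tonelli's theorem gives \eqref{Brep} with
\[
\rho(t)=\frac{t^{-5/2}}{\sqrt{2\pi}}\int a^3e^{-a^2/(2t)}\,\nu(da).
\]
The integrability condition holds because $B(1)<\infty$.
\end{pf}

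The third lemma is the positivity argument familiar from the total progeny of a branching process \cite{Otter}. It gives convergence of a Lagrange series even on the boundary of its disc of convergence.

\begin{lemma}\label{Lagrange}
Let $\Phi$ be a power series with nonnegative coefficients and $\Phi(0)>0$. Suppose that $\ve_0\Phi(\bar w)\le\bar w$ for some $\ve_0,\bar w>0$. For $0\le\ve\le\ve_0$, the equation $w=\ve\Phi(w)$ has a smallest solution $w(\ve)$ in $[0,\bar w]$. This solution is a power series in $\ve$ with nonnegative coefficients that converges on $[0,\ve_0]$. For every power series $g$ with nonnegative coefficients,
\begin{equation}\label{LB}
g(w(\ve))=g(0)+\sum_{n\ge1}\frac{\ve^n}{n!}\,\frac{d^{n-1}}{dw^{n-1}}\big[g'(w)\Phi(w)^n\big]_{w=0}
\end{equation}
holds in $[0,\infty]$.
\end{lemma}
\begin{pf}
Define formal series in $\ve$ by $w^{(0)}=0$ and $w^{(k+1)}=\ve\Phi(w^{(k)})$. Their coefficients are nonnegative and increase to those of the formal solution $w$. Fix $\ve\le\ve_0$, and let $\tilde w\ge0$ be any number with $\ve\Phi(\tilde w)\le\tilde w$, for instance $\bar w$. Induction gives $w^{(k)}(\ve)\le\tilde w$. By monotone convergence, $w(\ve)$ converges, solves the equation, and is at most $\tilde w$. It is therefore the smallest solution.

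As an identity of formal series, \eqref{LB} is the Lagrange--B\"urmann formula \cite[Section 5.4]{Stanley}. All coefficients are nonnegative, so it may be evaluated at $\ve$.
\end{pf}

We can now state the main result. Let $\partial$ denote the operator $-\frac1x\frac d{dx}$.

\begin{theorem}\label{Main}
Let $f$ be a Bernstein penalty and let $\mu,\lambda>0$. Take any $s>0$ with $\varphi(s)\le s^2/2$, for example $s=\max\{1,2\varphi(1)\}$. Then \eqref{Rule} holds with
\begin{align}
\bar\tau&=\frac s2+\frac{\varphi(s)}s-\sum_{n\ge2}\frac1{n!}\,
\partial^{\,n-2}\bigg[\frac{\big(\frac12s^2-\varphi(x)+x\varphi'(x)\big)^n}{x^3}\bigg]_{x=s},\label{TauSeries}\\
x_1(y)&=y-\sum_{n\ge1}\frac1{n!}\Big(-\frac d{dy}\Big)^{n-1}\big[\varphi'(y)^n\big],\qquad y\ge\bar\tau.\label{XSeries}
\end{align}
Both series have nonnegative terms and converge, the second uniformly on $[\bar\tau,\infty)$.
\end{theorem}
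\begin{pf}
The suggested $s$ is admissible, since concavity gives $\varphi(s)\le s\varphi(1)\le s^2/2$. Put $h:=s^2/2$. The idea is to deform the $\ell_0$ penalty of height $h$, whose threshold is $s$, into $\varphi$.

{\bf Step 1: the deformation.} For $0\le w\le h$ write $x=\sqrt{2(h-w)}$, so that $d/dw=\partial$. By Lemma \ref{Square},
\[
\Phi(w):=h-B(x)=h-B(s)+\int_0^\infty e^{-th}(e^{tw}-1)\rho(t)\,dt.
\]
We have $\Phi(0)=h-\varphi(s)+s\varphi'(s)>0$. So $\Phi$ is given on $[0,h]$ by a power series with nonnegative coefficients, and $\Phi(h)=h$. Apply Lemma \ref{Lagrange} with $\ve_0=1$ and $\bar w=h$. For $0\le\ve<1$ we get $w(\ve)\le\ve h<h$, and hence $x(\ve):=\sqrt{2(h-w(\ve))}>0$. Consider the convex function
\[
H_\ve(x):=(1-\ve)\Big(\frac x2+\frac hx\Big)+\ve H(x),\qquad x>0.
\]
Since $x^2H_\ve'(x)=\frac12x^2-h+\ve(h-B(x))$, the equation $w=\ve\Phi(w)$ says that $H_\ve'(x(\ve))=0$. Thus $\tau(\ve):=H_\ve(x(\ve))$ is the minimum of $H_\ve$. In particular $\tau(0)=s$, and
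\[
(1-\ve)s+\ve\bar\tau\le\tau(\ve)\le H_\ve(x)\qquad\text{for all }x>0.
\]
Letting $\ve\uparrow1$ and then taking the infimum over $x$ shows that $\tau(\ve)\to\bar\tau$. This holds whether $x^*$ is positive or zero.

{\bf Step 2: the threshold.} Because $x(\ve)$ is a stationary point of $H_\ve$,
\[
\tau'(\ve)=-g(w(\ve)),\qquad\text{where}\quad g(w):=\frac{h-\varphi(x)}x.
\]
We have $g(0)\ge0$ and
\[
g'(w)=\frac{h-\varphi(x)+x\varphi'(x)}{x^3}=\Phi(w)(2h-2w)^{-3/2}.
\]
So $g$ is given on $[0,h)$ by a power series with nonnegative coefficients. Insert it into \eqref{LB} and integrate in $\ve$. This yields
\begin{equation}\label{TauEps}
\tau(\ve)=s-\ve g(0)-\sum_{n\ge2}\frac{\ve^n}{n!}\,\partial^{\,n-2}\Big[\frac{(h-B(x))^n}{x^3}\Big]_{x=s},
\end{equation}
with nonnegative terms in the sum. Since $s-g(0)=s/2+\varphi(s)/s$, monotone convergence as $\ve\uparrow1$ proves \eqref{TauSeries}.

{\bf Step 3: the nonzero branch.} Fix $y\ge\bar\tau$ and now take
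\[
\Phi(w):=\varphi'(y-w)=\beta+\int ae^{-ay}e^{aw}\,\nu(da),\qquad0\le w\le y.
\]
Its Taylor coefficients are positive and nonincreasing in $y$. By Lemma \ref{Structure}, $\bar w=y-x_1(y)$ is the smallest nonnegative solution of $w=\Phi(w)$. Lemma \ref{Lagrange} with $\ve=\ve_0=1$ and $g(w)=w$ gives \eqref{XSeries}. Each term is largest at $y=\bar\tau$, so the convergence is uniform.
\end{pf}

For PiE the series \eqref{TauSeries} becomes especially simple.

\begin{corollary}\label{PiESeries}
Define polynomials by $P_1(x):=x/2$ and
\[
P_n(x):=\frac{x^{2n}e^{nx}}{2^nn!}\,\partial^{\,n-2}\Big[\frac{(1+x)^ne^{-nx}}{x^3}\Big],\qquad n\ge2.
\]
For all $\mu,\lambda,\sigma>0$, with $s:=\sqrt{2\mu\lambda}/\sigma$, the threshold of PiE is
\begin{align}
\bar\tau&=\sigma\Big(s-\sum_{n\ge1}P_n(s)e^{-ns}\Big)\label{PiETau}\\
&=\sqrt{2\mu\lambda}\Big(1-\frac{e^{-s}}2-\frac{(1+s)^2}8e^{-2s}-\frac{(1+s)^2(1+s+s^2)}{16}e^{-3s}-\cdots\Big).\nonumber
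\end{align}
If $\kappa>1$, then $q:=\kappa e^{1-\sqrt{2\kappa-1}}<1$, and for every $N\ge0$
\begin{equation}\label{Tail}
0\le\sum_{n>N}P_n(s)e^{-ns}\le\big(\sqrt{2\kappa}-\sqrt{2\kappa-1}\big)\,q^{N+1}.
\end{equation}
\end{corollary}
\begin{pf}
Each application of $\partial$ raises the order of the pole at $0$ by at most two, so $P_n$ is a polynomial. Rescaling $x$ by $\sigma$ reduces the statement to $\sigma=1$. Then $h=\kappa\ge\varphi(s)$ and $h-B(x)=\kappa(1+x)e^{-x}$, so \eqref{TauSeries} becomes \eqref{PiETau}.

Let $\kappa>1$ and $\xi:=\sqrt{2\kappa-1}-1>0$. Then $\kappa=1+\xi+\xi^2/2<e^\xi$, so $q=\kappa e^{-\xi}<1$. In Step 1 above, the point $\bar w:=h-\xi^2/2=1+\xi$ satisfies $\Phi(\bar w)=q\bar w$. Thus Lemma \ref{Lagrange} applies with $\ve_0=1/q$, and $x(\ve)\ge\xi$. The derivation of \eqref{TauEps} used only that $x(\ve)$ is a positive stationary point of $H_\ve$. Hence it holds for $\tau(\ve)=H_\ve(x(\ve))$ and all $0\le\ve<1/q$.

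At $x=x(\ve)$, stationarity gives $\tau(\ve)=x+\ve\kappa e^{-x}$ and $s^2-x^2=2\ve\kappa(1+x)e^{-x}$. Therefore
\begin{equation}\label{TauAlg}
\tau(\ve)=\frac12\Big(1+x+\frac{2\kappa-1}{1+x}\Big)\ge\sqrt{2\kappa-1}.
\end{equation}
Letting $\ve\uparrow1/q$ gives $\sum_nq^{-n}P_n(s)e^{-ns}\le s-\sqrt{2\kappa-1}$, which implies \eqref{Tail}.
\end{pf}

\begin{remark}
Formula \eqref{PiETau} covers both regimes of \cite{LZL}: for $\kappa\le1$ its value is exactly $\mu\lambda/\sigma$. For $\kappa>1$, the case $N=0$ of \eqref{Tail} already gives $\sqrt{2\kappa-1}\le\bar\tau/\sigma\le\sqrt{2\kappa}$. This lower bound is strictly better than the one in \eqref{OldBounds}, because $q<1$. As $\kappa\to\infty$, the length of the new interval tends to zero, while that of \eqref{OldBounds} tends to infinity. Formula \eqref{XSeries} reduces to the Taylor series of \eqref{Wbranch} for PiE, and to the series of \cite[Theorem 3.3]{ShenYu} for $\ell_p$.
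\end{remark}

\subsection{Further discussion on the threshold}

Lemma \ref{Square} also locates the complex zeros of $D$, and this leads to integral formulas. Representing a root by the integral of a logarithm is a classical device; see Burniston and Siewert \cite{BS}. Below, $D$ is extended holomorphically to $\re z>0$ by \eqref{LK}, $\Log$ is the principal logarithm, and $\omega:=e^{i\pi/4}$.

\begin{theorem}\label{Integral}
For every Bernstein penalty, $\bar\tau=H(x^*)$ with
\begin{equation}\label{JumpInt}
x^*=\frac1\pi\int_0^\infty\im\big[\omega\Log D(\omega r)\big]\,dr.
\end{equation}
If $\kappa<\infty$, as for PiE, Log and TL1, then also
\begin{equation}\label{TauInt}
\bar\tau=\varphi'(0_+)+\frac1{2\pi}\int_0^\infty\im\big[\omega D(\omega r)\Log D(\omega r)\big]\,dr.
\end{equation}
Both integrals converge absolutely.
\end{theorem}
\begin{pf}
By analytic continuation and continuity, \eqref{Brep} holds on $|\arg z|\le\pi/4$. Let $z=re^{i\theta}$ with $0<\theta\le\pi/4$, and put $\zeta=z^2/2$. Then $\re\zeta\ge0$, $\im\zeta>0$, and
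\begin{equation}\label{ImD}
\im D(z)=\int_0^\infty\rho(t)\int_0^te^{-t'\re\zeta}\sin(t'\im\zeta)\,dt'\,dt.
\end{equation}
The inner integral is nonnegative, because the factor multiplying the sine is positive and nonincreasing. It is positive for small $t$. Hence $\im D>0$, and $\Log D$ is holomorphic on this sector. It extends continuously to $(0,\infty)\setminus\{x^*\}$, with imaginary part $\pi$ on $(0,x^*)$ and $0$ on $(x^*,\infty)$. If $x^*>0$, it is a simple zero of $D$, so the singularity there is logarithmic.

We next bound $\Log D$ at both ends, writing $c,C$ for positive constants. In the sector, $|1-(1+az)e^{-az}|\le C\min\{1,a^2r^2\}$. Hence
\[
|D(z)-1|\le C\chi(r),\qquad\chi(r):=\int\min\{a^2,r^{-2}\}\,\nu(da).
\]
The function $\chi$ is nonincreasing, and $\int_1^\infty\chi\le\int\min\{2a,1\}\,\nu(da)<\infty$. So $r\chi(r)\to0$ as $r\to\infty$, and $|\Log D|\le C\chi(r)$ for large $r$. For $r\le1$ we have $|D|\le Cr^{-2}$. Restricting \eqref{ImD} to $t\le1$ also gives $|D|\ge cr^2\sin2\theta$. Thus
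\[
|\Log D(z)|\le C(1+|\ln r|+|\ln\theta|),\qquad r\le1.
\]

Apply Cauchy's theorem to the sector, cut off by arcs near $0$ and $\infty$ and indented at $x^*$ if $x^*>0$. By these bounds the arcs contribute nothing in the limit, and
\[
\int_0^\infty\omega\Log D(\omega r)\,dr=\int_0^\infty\Log D(x+i0)\,dx
\]
with absolute convergence. Taking imaginary parts gives \eqref{JumpInt}. If $\kappa<\infty$, then $\chi\le\kappa$, so $D$ is bounded and the same argument applies to $D\Log D$. The imaginary part on the real axis is now $\pi\int_0^{x^*}D=2\pi(\bar\tau-H(0))$, which is \eqref{TauInt}.
\end{pf}

\subsection{Nonexistence of a finite closed form}

We now ask whether a finite formula could replace the series. Fix $f$ and regard $\gamma:=\mu\lambda$ as the variable. On the interval where $\kappa>1$, both $x^*$ and $\bar\tau$ are analytic in $\gamma$, because $H''>0$. Let $\cM$ be the field of meromorphic functions on a disc centred in this interval. A prime on an element of $\cM$ means $d/d\gamma$.

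A function is of \emph{class $\cW_m$} if, on some such disc, it lies in the last field of a tower
\[
\bC(\gamma)=K_0\subset K_1\subset\dots\subset K_N\subset\cM,\qquad K_i=K_{i-1}(v_i),
\]
where each $v=v_i$ satisfies one of the following conditions over $K=K_{i-1}$:
\begin{itemize}
\item[(a)] $v$ is algebraic over $K$;
\item[(b)] $v'/v\in K$;
\item[(c)] $v'+\sum_{j=1}^kn_j\dfrac{(v-\alpha_j)'}{v-\alpha_j}\in K$ for some $0\le k\le m$, $n_j\in\bC$ and $\alpha_j\in K$.
\end{itemize}
Each $K_i$ is closed under differentiation. The class $\cW_0$ consists of the Liouvillian functions, which are built from algebraic functions, exponentials and antiderivatives. Condition (c) further allows any solution of
\[
e^v\prod_{j=1}^k(v-\alpha_j)^{n_j}=z,\qquad 0\ne z\in K.
\]
For $n_j=\pm1$ these are the generalized Lambert functions with $k$ parameters of Mez\H{o} and Baricz \cite{MB}. Thus $\cW_1$ permits all branches of the Lambert W function, nested to any depth, and $\cW_2$ also permits the $r$-Lambert function of \cite{MB}.

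We use the method of differentials due to Ax \cite{Ax} and Rosenlicht \cite{Rosenlicht}. Related arguments show that W is not Liouvillian \cite{BCDJ}, and towers with Lambert steps appear in \cite{Hebisch}.

Let $\bC\subset K\subset F\subset\cM$ be fields closed under differentiation. Suppose that $v\in F$ is transcendental over $K$ and satisfies (b) or (c), that $F/K(v)$ is finite, and that $K$ is algebraically closed in $F$. Then $F/K$ is a function field of one variable. Its space $\Omega$ of differentials has dimension one over $F$, and $dg=0$ exactly when $g\in K$. We need one standard fact \cite{Rosenlicht}: there is an additive map $\mathcal L:\Omega\to\Omega$ such that
\[
\mathcal L(g_1\,dg_2)=g_1'\,dg_2+g_1\,d(g_2'),\qquad g_1,g_2\in F.
\]
Call $(g,\eta)\in F\times\Omega$ \emph{admissible} if there are finitely many $c_j\in\bC$ and nonzero $g_j\in F$ with
\[
\eta=\sum_jc_j\frac{dg_j}{g_j}\qquad\text{and}\qquad g'+\sum_jc_j\frac{g_j'}{g_j}\in K.
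\]

\begin{lemma}\label{Pairs}
Let $(g,\eta)$ be admissible with $g\notin K$.
\begin{itemize}
\item[(i)] For every admissible $(\tilde g,\tilde\eta)$ there is $c\in\bC$ with $\tilde g-cg\in K$ and $\tilde\eta=c\eta$.
\item[(ii)] We have $\eta=\sum_{j=1}^kn_j\,dg/(g-\alpha_j)$ for some $0\le k\le m$, nonzero $n_j\in\bC$ and distinct $\alpha_j\in K$.
\end{itemize}
\end{lemma}
\begin{pf}
Admissible pairs form a vector space over $\bC$. Let $(g_0,\eta_0)$ be one of them. If $g_0\notin K$, then $g_0$ has a pole, so $dg_0$ has a pole of order at least two. The poles of $\eta_0$ are simple. Therefore $dg_0+\eta_0=0$ forces $g_0\in K$ and $\eta_0=0$. Moreover, $\mathcal L(dg_0)=d(g_0')$ and $\mathcal L(dg_j/g_j)=d(g_j'/g_j)$, so $\mathcal L(dg_0+\eta_0)=0$.

In particular $dg+\eta\ne0$, and $d\tilde g+\tilde\eta=c(dg+\eta)$ for some $c\in F$. Applying $\mathcal L$ gives $c'=0$, that is, $c\in\bC$. The first paragraph, applied to $(\tilde g-cg,\tilde\eta-c\eta)$, proves (i).

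If $v$ satisfied (b), then $(0,dv/v)$ would be admissible. Part (i) would give $c=0$ and $dv=0$, which is false. So $v$ satisfies (c), and $(v,\sum_jn_j\,dv/(v-\alpha_j))$ is admissible. By (i), $v-cg\in K$ with $c\ne0$, and this sum equals $c\eta$. Substituting for $v$ and merging equal poles gives (ii).
\end{pf}

Consider a nonlinear finite combination of the $\ell_1$, TL1, Log and PiE penalties,
\begin{equation}\label{Finite}
f(x)=\beta_0x+\sum_j\frac{r_jx}{x+d_j}+\sum_j\beta_j\ln\Big(1+\frac x{b_j}\Big)+\sum_jc_j(1-e^{-a_jx}).
\end{equation}
Here $\beta_0\ge0$, all other parameters are positive, and any of the sums may be empty. The shape parameters within each sum are distinct.

\begin{theorem}\label{NoClosed}
In the regime $\kappa>1$, the following statements hold for $\bar\tau$ as a function of $\mu\lambda$.
\begin{itemize}
\item[(i)] The threshold of PiE is of class $\cW_3$ but not of class $\cW_2$.
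\item[(ii)] The threshold of Log is not of class $\cW_m$ for any $m$.
\item[(iii)] The threshold of \eqref{Finite} is of class $\cW_1$ if and only if there is no Log term and no PiE term. In that case it is algebraic.
\end{itemize}
\end{theorem}
\begin{pf}
Write $u=x^*(\gamma)$. If there are no Log or PiE terms, then $f$ is rational, so $u$ and $\bar\tau$ are algebraic. For PiE, rescale to $\sigma=1$ and put $s=\sqrt{2\gamma}$. Equation \eqref{OldEq} reads
\[
e^u\,\frac{(u-s)(u+s)}{u+1}=-s^2,
\]
and $\bar\tau$ is rational in $u$ and $\gamma$ by \eqref{TauAlg} at $\ve=1$. So $\bar\tau$ is of class $\cW_3$.

For the negative statements, suppose that \eqref{Finite} has a Log or PiE term and that $\bar\tau\in K_N$ for a tower of class $\cW_m$. Shrink the disc so that $u$ is holomorphic with positive real part. Differentiating $\bar\tau=u/2+\gamma f(u)/u$ and using stationarity gives $\bar\tau'=f(u)/u$. Hence $u=2(\bar\tau-\gamma\bar\tau')\in K_N$. The equation $D(u)=0$ is
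\begin{equation}\label{Relation}
\frac{u^2}{2\gamma}=R(u)+\ell-\sum_jc_j(1+a_ju)E_j,
\end{equation}
where $E_j:=e^{-a_ju}$, $\ell:=\sum_j\beta_j\ln(1+u/b_j)$, and
\[
R(x):=\sum_j\frac{r_jx^2}{(x+d_j)^2}-\sum_j\frac{\beta_jx}{x+b_j}+\sum_jc_j.
\]
The rational function $R$ is finite at infinity and has a pole at every $-d_j$ and every $-b_j$.

By \eqref{Relation}, $u$ is not constant. The right side of \eqref{Relation} is not an algebraic function of $u$: it has infinitely many branches if a Log term is present, and otherwise it grows exponentially as $u\to-\infty$. So $u$ is transcendental over $K_0$. Let $i\ge1$ be the first index such that $u$ is algebraic over $K_i$, and put $K=K_{i-1}$ and $v=v_i$. Both $u$ and $v$ are transcendental over $K$.

We claim that $\ell$ and all $E_j$ are algebraic over $K(v)$. Let $\tilde F$ be the algebraic closure of $K(v)$ in $\cM$. It contains $u$ and is stable under the derivation $\delta=(1/u')\,d/d\gamma$, for which $\delta u=1$. Apply $\delta$ to \eqref{Relation}. Since $\delta\ell\in\bC(u)$, we get $u\sum_jc_ja_j^2E_j\in\tilde F$. Dividing by $u$ and applying $\delta$ repeatedly gives $\sum_jc_ja_j^nE_j\in\tilde F$ for all $n\ge2$. Inverting a Vandermonde matrix yields $E_j\in\tilde F$. Then $\ell\in\tilde F$ by \eqref{Relation}, which proves the claim.

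Let $F$ be generated over $K(v)$ by $u$, $\ell$ and the $E_j$, and replace $K$ by its algebraic closure in $F$. Lemma \ref{Pairs} now applies, $u\notin K$, and the pairs
\begin{equation}\label{OurPairs}
\Big(u,\frac{dE_j}{a_jE_j}\Big),\qquad\Big(\ell,-\sum_j\frac{\beta_j\,du}{u+b_j}\Big)
\end{equation}
are admissible. Let $\bar K$ be an algebraic closure of $K$. We reach a contradiction in three cases.

{\bf Case 1: one PiE term, no Log or TL1 term, and $m\le2$.} Dropping the index, \eqref{Relation} gives $E=(2c\gamma-u^2)/(2c\gamma(1+au))$. As $\gamma\in K$,
\[
\frac{dE}E=\Big(\frac{2u}{u^2-2c\gamma}-\frac a{1+au}\Big)du.
\]
This rational function of $u$ has three distinct poles in $\bar K$, since $\gamma$ is not constant. Lemma \ref{Pairs}(ii) allows at most two. This proves (i).

{\bf Case 2: no PiE term, and $m$ arbitrary.} Now $\ell=\Lambda(u)$, where $\Lambda(x):=x^2/(2\gamma)-R(x)$ belongs to $K(x)$. So $\ell\notin K$, and Lemma \ref{Pairs}(ii) gives the identity of rational functions
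\[
-\sum_j\frac{\beta_j}{x+b_j}=\sum_{j=1}^k\frac{n_j}{\Lambda(x)-\alpha_j}\,\frac{d\Lambda}{dx}.
\]
The left side is nonzero, so $k\ge1$. Since $\Lambda(\infty)=\infty$, the equation $\Lambda(x)=\alpha_1$ has a root in $\bar K$. The right side has a pole at this root, which must therefore be some $-b_j$. But $\Lambda$ is infinite at $-b_j$. This proves (ii).

{\bf Case 3: at least one PiE term, and $m=1$.} Lemma \ref{Pairs}, applied to \eqref{OurPairs}, shows that $\ell\in\bC u+K$ and that
\[
\frac{dE_j}{E_j}=q_j\frac{du}{u-\alpha},\qquad q_j=na_j,
\]
with $n\in\bC$ and $\alpha\in K$ independent of $j$. Comparing residues at a zero of $u-\alpha$ shows that every $q_j$ is rational. Let $M$ be a common denominator. Then $E_j^M(u-\alpha)^{-Mq_j}$ has zero differential and so lies in $K$. Choosing $\theta$ with $\theta^M=u-\alpha$, we obtain $E_j=k_j\theta^{Mq_j}$ with nonzero $k_j\in\bar K$. Equation \eqref{Relation} becomes
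\[
\sum_jc_jk_j(1+a_ju)\theta^{Mq_j}=R(u)+\ell-\frac{u^2}{2\gamma}.
\]
The right side lies in $K(u)$ and has a pole of order exactly $2M$ at $\theta=\infty$. This forces $n>0$, so the $q_j$ are distinct and positive, and the largest equals $1$. The elements $1,\theta,\dots,\theta^{M-1}$ are linearly independent over $\bar K(u)$, so no $q_j$ lies in $(0,1)$. Hence there is only one PiE term, and the left side is a polynomial in $u$. Then $R$ has no poles, so there is no Log or TL1 term. This was excluded in Case 1. Cases 2 and 3 prove (iii).
\end{pf}

\begin{remark}
The classes $\cW_m$ allow antiderivatives in $\gamma$, but not definite integrals in which $\gamma$ is a parameter. So Theorem \ref{NoClosed} is consistent with Theorem \ref{Integral}. It shows that the Lambert W function, which gives the nonzero branch of PiE, cannot also give its threshold.
\end{remark}

\section{An application in compressed sensing}\label{SecCS}

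Given a sensing matrix $A$ with $n$ columns and data $\bb$, the model studied in \cite{LZL} minimizes
\[
J(\bx):=\tfrac12\|A\bx-\bb\|_2^2+\lambda\sum_{i=1}^nf_\sigma(x_i).
\]
Of the three implementations of the proximal operator compared there, the one using $\bar\tau$ was the fastest. The threshold must be recomputed whenever $\mu$, $\lambda$ or $\sigma$ changes. Series \eqref{PiETau} is well suited to large $\kappa$, but the ratio $q$ in \eqref{Tail} tends to $1$ as $\kappa\downarrow1$. We therefore give an evaluation whose cost does not depend on the parameters.

\subsection{ISTA with a threshold of fixed cost}

Let $\kappa>1$, $s=\sqrt{2\kappa}$ and $Q_j(u):=1-e^{-u}\sum_{i=0}^ju^i/i!$. Define
\begin{equation}\label{Recursion}
u_0:=s,\qquad u_{k+1}:=u_k-\frac{Q_1(u_k)}{Q_2(u_k)}\Big(u_k-s\sqrt{Q_1(u_k)}\Big),\qquad
\tau_k:=\sigma\Big(\frac{u_k}2+\kappa\,\frac{1-e^{-u_k}}{u_k}\Big).
\end{equation}

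\begin{theorem}\label{Fast}
For PiE, all $\mu,\lambda,\sigma>0$ with $\kappa>1$, and all $k\ge0$,
\[
0\le\frac{\tau_k-\bar\tau}{\bar\tau}\le\frac{\tau_k-\bar\tau}\sigma\le6\cdot18^{-2^k}.
\]
In particular, $\tau_4$ has relative error below $5\times10^{-20}$.
\end{theorem}
\begin{pf}
Assume $\sigma=1$. Put $M_j(u):=\int_0^1r^je^{-ur}dr=j!\,Q_j(u)/u^{j+1}$ and $S:=M_1^{-1/2}$. Then $D=1-2\kappa M_1$, so $S(x^*)=s$. Also $S'=Q_2/Q_1^{3/2}$, so \eqref{Recursion} is Newton's method for $S(u)=s$. We first show that
\begin{equation}\label{Curv}
0\le\frac{S''}{S'}=\frac{3M_2}{2M_1}-\frac{M_3}{M_2}=\frac3u\Big(\frac{Q_2}{Q_1}-\frac{Q_3}{Q_2}\Big)\le\frac13.
\end{equation}
The equalities follow from $M_j'=-M_{j+1}$. The lower bound holds because
\[
\frac{Q_{j-1}}{Q_j}=1+\Big(\sum_{i\ge1}\frac{j!\,u^i}{(j+i)!}\Big)^{-1}
\]
increases with $j$. For the upper bound, the Cauchy--Schwarz inequality gives $M_2^2\le M_1M_3$. Hence $M_2/M_1$ decreases from its value $2/3$ at $0$, and $S''/S'\le M_2/(2M_1)\le1/3$.

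By \eqref{Curv}, $S'$ increases to its limit $1$. So $S(u)-u$ is nonincreasing, and it is positive because $Q_1<1$. With $e_k:=u_k-x^*$, this gives $0<e_0=S(x^*)-x^*\le S(0)=\sqrt2$. If $e_k\ge0$, then \eqref{Curv} yields
\[
0\le e_{k+1}=\int_{x^*}^{u_k}\Big(1-\frac{S'(u)}{S'(u_k)}\Big)du\le\int_{x^*}^{u_k}\frac{u_k-u}3\,du=\frac{e_k^2}6.
\]
Thus $e_k$ is nonincreasing and $e_k\le6(\sqrt2/6)^{2^k}$. For $u\ge x^*$,
\[
H''(u)=\kappa M_2(u)\le\frac{M_2(x^*)}{2M_1(x^*)}\le\frac13.
\]
Since $H'(x^*)=0$, we obtain $0\le\tau_k-\bar\tau\le e_k^2/6\le6\cdot18^{-2^k}$. Finally, $\bar\tau\ge\sqrt{2\kappa-1}>1$ by Corollary \ref{PiESeries}.
\end{pf}

\begin{algorithm}
\caption{One ISTA step for $J$}\label{Algo}
{\bf Input}: $\bx\in\bR^n$ and $\mu,\lambda,\sigma>0$
\begin{itemize}
\item[1.] Set $\kappa=\mu\lambda/\sigma^2$. Take $\hat\tau=\sigma\kappa$ if $\kappa\le1$, and $\hat\tau=\tau_4$ from \eqref{Recursion} otherwise.
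\item[2.] Set $\boldsymbol z=\bx-\mu A^\top(A\bx-\bb)$.
\item[3.] Set $x_i^+=0$ if $|z_i|\le\hat\tau$, and $x_i^+=z_i+\sign(z_i)\,\sigma W_0(-\kappa e^{-|z_i|/\sigma})$ otherwise.
\end{itemize}
{\bf Output}: $\bx^+$
\end{algorithm}

\begin{corollary}
For all inputs, Algorithm \ref{Algo} satisfies
\[
J(\bx^+)\le J(\bx)-\tfrac12\big(\mu^{-1}-\|A\|_2^2\big)\|\bx^+-\bx\|_2^2+10^{-19}n\lambda.
\]
\end{corollary}
\begin{pf}
Step 3 returns an exact proximal point unless $\bar\tau<y\le\hat\tau$, where $y=|z_i|$. In that case $\kappa>1$ and $\hat\tau\le\tau_0<\sqrt{2\mu\lambda}$. Choosing $0$ then exceeds the minimum of $\lambda f_\sigma(x)+(x-z_i)^2/(2\mu)$ by
\[
\frac{x_1(y)\big(y-H(x_1(y))\big)}\mu\le\frac{\hat\tau(\hat\tau-\bar\tau)}\mu\le12\lambda\cdot18^{-16}<10^{-19}\lambda.
\]
Sum over the coordinates and compare with the point $\bx$. The claim follows on expanding $\frac12\|A\bx^+-\bb\|_2^2$ about $\bx$.
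\end{pf}

These bounds are in exact arithmetic. For small $u$, evaluating $Q_j(u)$ as $e^{-u}\sum_{i>j}u^i/i!$ avoids cancellation.

\subsection{Numerical illustration}

We compare the formulas with two thresholds listed in \cite[Table I]{LZL}. For $\mu\lambda=2$ and $\sigma=0.2$ we have $s=10$. Two exponential terms of \eqref{PiETau} give
\[
2\big(1-\tfrac12e^{-10}-\tfrac{121}8e^{-20}\big)\approx1.99995454,
\]
which agrees with all the listed digits. For $\mu\lambda=2$ and $\sigma=1$, recursion \eqref{Recursion} gives $\tau_0\approx1.864665$, $\tau_1\approx1.763596$ and $\tau_2\approx1.762951$. The listed value is $1.76295101$.

\section{Conclusion}\label{SecEnd}

Theorem \ref{Main} removes the implicit threshold from the proximal operator of PiE, merges its two regimes into one expression, and extends that expression to every Bernstein penalty. Theorem \ref{Integral} gives the threshold by a single quadrature. By Theorem \ref{NoClosed}, neither formula can be reduced to finitely many elementary and Lambert W operations for PiE or Log. For computation, Theorem \ref{Fast} provides the PiE threshold in four steps with an error bound that is uniform in the parameters. Whether such a uniform recursion exists for the whole Bernstein class is left open.

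\end{document}
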